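# Near-Optimal Observation Times for Learning Causal Order and Testing Acyclicity in Multi-Dimensional Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

To understand what an acyclicity constraint contributes to the analysis of spike train data, we study how long a network must be observed before its causal order can be learned and its acyclicity tested. We consider a log-linear point process on $d$ fully observed nodes, with a known bounded shape function and bounded total input and output weight at each node. No sparsity, minimum signal or eigenvalue condition is imposed. Up to logarithmic factors, we prove the following. (i) Time $d^{3/2}/\varepsilon^2$ suffices to order the nodes of a directed acyclic graph (DAG) so that the backward edges have total weight at most $\varepsilon d$, and to distinguish DAGs from networks with no such order. Time $d/\varepsilon^2$ suffices under Dale's law, which makes each node purely excitatory or purely inhibitory. (ii) For large $d$ and $\varepsilon\le(\log d)^{-4}$, these times are necessary for both tasks, whereas estimating the weights to the same accuracy takes time $d^2/\varepsilon^2$. (iii) For weakly coupled complete graphs obeying Dale's law, acyclicity shortens the time needed to recover almost all edges by a factor of $d$. The procedure runs in polynomial time if the network is subcritical or the observation time is at least $d^4$.

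**Keywords:** causal order; feedback arc set; minimax lower bound; multivariate counting process; Structural Hamming Distance.

## 1 Introduction

A multi-dimensional temporal point process (MuTPP) records the event times of interacting units, such as the spikes of a population of neurons. When the interactions form a DAG, the units can be arranged in a causal order, which describes the direction in which activity propagates. Often this order, and whether one exists at all, is of more interest than any single connection.

Zhang, Gao and Jia (2024) introduced DAG-constrained likelihood estimation for a log-linear MuTPP, using the acyclicity function of Zheng et al. (2018), and asked how the constraint improves reconstruction. They prove consistency when the observation time $T$ satisfies $d^4/T\to0$, under an eigenvalue condition and a minimum signal condition. In that regime every edge is individually visible, and their regularized estimators have the same guarantees with and without the constraint. Their convergence theorem requires global solutions of non-convex subproblems, and acyclicity itself is assumed.

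Most other recovery guarantees for point process networks rely on sparsity (Hansen et al., 2015; Chen et al., 2017). For bounded-degree Hawkes networks with weights bounded away from zero, logarithmic or polylogarithmic time suffices (Linkerhägner et al., 2026; Mossel and Sridhar, 2026). In a dense network with bounded total input, however, a typical weight has size $1/d$, and such an edge cannot be detected until $T$ is of order $d^2$. Some aggregate quantities, such as the edge density of a random graph, can still be estimated (Delattre and Fournier, 2016).

The closest results on ordering concern directly observed graphs. Kunisky et al. (2024) show that a ranking of $d$ items can be recovered from independent comparisons with a common bias exactly when the bias is much larger than $d^{-1/2}$. This is a homogeneous analogue of our threshold under Dale's law. Makarychev et al. (2013) study feedback arc sets of DAGs with randomly reversed edges. Acyclicity testing has been studied with noiseless edge queries (Bender and Ron, 2002; Czumaj et al., 2026). In our setting the weights are arbitrary, their signs are unknown, and they are seen only through one trajectory of a nonlinear process.

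Our contributions are as follows, with logarithmic factors suppressed.

- For networks with bounded input and output weights, we give a procedure that either returns a nearly causal order or reports feedback. It needs time $d^{3/2}/\varepsilon^2$, or $d/\varepsilon^2$ under Dale's law, and no mixing assumption (Theorem 1). For subcritical networks, and for all these networks when $T\ge d^4$, it runs in polynomial time.
- We prove matching lower bounds for ordering and for testing, for large $d$ and $\varepsilon\le(\log d)^{-4}$ (Theorem 2).
- We show that the order is polynomially easier to learn than the weights. For weakly coupled complete graphs under Dale's law, acyclicity saves a factor of $d$ in the time needed for a small Structural Hamming Distance (Theorem 3).

Section 2 describes the model. Sections 3 and 4 construct the procedure, Section 5 states the results, and Section 6 lists open problems. Notation and proofs are in Appendices A and B.

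## 2 Modeling causal order in MuTPP

### 2.1 The point process

We use the model of Zhang et al. (2024), with time measured in units of the lag window. Counting processes $N_1,\dots,N_d$ start empty and are observed on $[0,T]$, where $d,T\ge2$. Their conditional intensities are

$$\lambda_j(t)=e^{u_j(t)},\qquad u_j(t)=w_{0,j}+\sum_{i=1}^d w_{i,j}x_i(t),\qquad x_i(t)=g\big(N_i([t-1,t))\big).\tag{1}$$

The shape function $g$ takes values in $[0,1]$. The matrix $\mathbf W=(w_{i,j})_{i,j\ge1}$ has an edge $i\to j$ when $w_{i,j}\ne0$, and cycles are allowed. We write $\bar x=(1,x_1,\dots,x_d)^\top$ and $\ell=\log(dT)$. The constant $b$ is a known bound on $\sum_{i\ge0}|w_{i,j}|$.

### 2.2 Approximate orders and distance from acyclicity

For a permutation $\pi$ and a $d\times d$ matrix $A$, define

$$\mathrm{Back}_\pi(A)=\sum_{\pi(i)>\pi(j)}A_{i,j},\qquad \mathrm{fas}(A)=\min_\pi \mathrm{Back}_\pi(A).$$

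We call $\pi$ **$\varepsilon$-causal** if $\mathrm{Back}_\pi(|\mathbf W|)\le\varepsilon d$. An average node then receives at most $\varepsilon$ of input weight from later nodes. This is a weighted form of the order divergence of Rolland et al. (2022).

We call $\mathbf W$ **$\varepsilon$-far from acyclic** if no $\varepsilon$-causal order exists. Equivalently, its entrywise $L_1$ distance from every DAG exceeds $\varepsilon d$.

## 3 Learning edge strengths in aggregate

Split $[0,T]$ into consecutive epochs $I_0,I_1,I_2$ of length $T/3$.

### 3.1 Pilot predictions

We need predictable estimates $p_j(t)\in[-b,b]$ of $u_j(t)$ on $I_1\cup I_2$, and consider two choices.

The **likelihood pilot** is $p_j(t)=\hat w_j^\top\bar x(t)$. Here $\hat w_j$ minimizes the convex function

$$\int_{I_0}\big\{e^{w^\top\bar x}\,dt-w^\top\bar x\,dN_j\big\}$$

over $\|w\|_1\le b$, to within additive error $1$.

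The **defensive pilot** is defined in the proof of Lemma B.4. It works without any stability assumption but is not computable in polynomial time.

### 3.2 Debiasing

Let $\xi=(\sqrt d,x_1,\dots,x_d)^\top$ and $\eta=\ell^2/T$. On each epoch, start from $R=I$ and solve

$$z(t)=\eta R(t)\xi(t),\qquad R'(t)=-z(t)\xi(t)^\top.\tag{2}$$

This is a continuous-time version of the decorrelation of Deshpande et al. (2018). Since $\xi$ is piecewise constant, (2) has an explicit solution on each piece. Index the coordinates of $z$ by $0,\dots,d$. For $k=1,2$ and $i,j\ge1$, put

$$Y^{(k)}_{i,j}=\int_{I_k}z_i(t)\Big[e^{-p_j(t)}\,dN_j(t)+\{p_j(t)-1\}\,dt\Big].\tag{3}$$

### 3.3 Guessing signs

We use $I_1$ to guess the signs of the weights and $I_2$ to measure them. Let $\tau=\ell^3/\sqrt T$. In the **general version**, $S_{i,j}$ is $Y^{(1)}_{i,j}/\tau$ clipped to $[-1,1]$. In the **Dale version**, $S_{i,j}$ is the sign of $\sum_kY^{(1)}_{i,k}$, with ties resolved as $+1$. Set

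$$\hat A=S\circ Y^{(2)},$$

where $\circ$ is the entrywise product. Individual entries of $\hat A$ may be almost pure noise. We use only their sums over large sets.

## 4 Optimization algorithm for the causal order

Define $\|E\|_\square=\max_{f,f'\in\{\pm1\}^d}f^\top Ef'$. Let $\|E\|_G$ be the maximum of $\sum E_{i,j}\langle f_i,f'_j\rangle$ over unit vectors $f_i,f'_j$. We use two published facts.

- Grothendieck's inequality gives $\|E\|_\square\le\|E\|_G\le2\|E\|_\square$, and $\|E\|_G$ is the value of a semidefinite program (Alon and Naor, 2006). Guédon and Vershynin (2016) used this inequality for community detection.
- For entrywise nonnegative $Q$, a polynomial-time algorithm finds $\pi$ with $\mathrm{Back}_\pi(Q)\le O(\log d\log\log d)\,\mathrm{fas}(Q)$ (Even et al., 1998).

**Algorithm 1.** Given $\varepsilon\in(0,1]$, let $h=\min\{\varepsilon d/16,\ \varepsilon^2/(8\tau)\}$ in the general version and $h=\varepsilon d/2$ in the Dale version.

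1. Compute $\hat A$.
2. Minimize $\|\hat A-Q\|_G$ over entrywise nonnegative $Q$, to within $1/T$. By duality this is a semidefinite program.
3. Apply the algorithm of Even et al. to $Q$, obtaining $\hat\pi$.
4. Return $\hat\pi$ if $\mathrm{Back}_{\hat\pi}(Q)\le h$. Otherwise report feedback.

With the likelihood pilot, the running time is polynomial in $d$, $T$ and the number of events.

## 5 Statistical properties

We refer to the following conditions.

**A1.** The function $g$ is known and nondecreasing, with $0=g(0)<g(1)$ and $g\le1$.

**A2.** For all $i,j\ge1$, we have $w_{i,i}=0$, $\ \sum_{k\ge0}|w_{k,j}|\le b$ and $\sum_{k\ge1}|w_{i,k}|\le b$.

**A3** (Dale's law). The nonzero entries in each row of $\mathbf W$ share one unknown sign.

**A4** (Subcriticality). Let $D_{i,j}=|w_{i,j}|\exp(w_{0,j}+\sum_{k\ge1}w_{k,j}^+)$. For fixed $c_1\ge1$ and $\kappa\in(0,1)$, all row and column sums of $D^n$ are at most $c_1\kappa^n$, for every $n\ge0$.

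Conditions A1 and A2 are always assumed. Up to scaling, they are the boundedness conditions of Zhang et al. (2024), with an added bound on output weights. Conditions A3 and A4 are used only where stated. Condition A4 covers weakly coupled networks, and also DAGs of bounded depth for any $b$.

Throughout, $a=3/2$ in general. We take $a=1$ when A3 is assumed, and the algorithm then uses its Dale version. The exponent $q$ is an absolute constant. The constants $c,C,d_0$ depend only on $g$ and $b$, and on $c_1,\kappa$ when A4 is used.

### 5.1 Sufficient observation time

**Theorem 1 (Ordering and testing).** *Assume A1–A2, let $\varepsilon\in(0,1]$, and suppose that*

$$T\ge C\ell^q\,d^{a}/\varepsilon^2.\tag{4}$$

*With probability at least $0.9$, Algorithm 1 with the defensive pilot has both of the following properties.*

*(i) If $\mathbf W$ is a DAG, it returns an order.*

*(ii) Any order it returns is $\varepsilon$-causal. In particular, it reports feedback if $\mathbf W$ is $\varepsilon$-far from acyclic.*

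*If also A4 holds or $T\ge d^4$, the same is true with the likelihood pilot, and hence in polynomial time.*

### 5.2 Necessary observation time

**Theorem 2 (Lower bounds).** *Let $d\ge d_0$. Consider the networks satisfying A1, A2 and A4, and also A3 if $a=1$.*

*(i) Let $\varepsilon\le c$. If a procedure returns an $\varepsilon$-causal order with probability at least $0.9$ for every DAG in this class, then*
$$T+d\ge c\,d^a/(\varepsilon^2\ell^3).$$

*(ii) Let $\varepsilon\le c(\log d)^{-3/2}$. If a test distinguishes DAGs from $\varepsilon$-far networks in this class, with both error probabilities at most $0.1$, then*
$$T+d\ge c\,d^a/(\varepsilon^2\ell^7).$$

For large $d$ and $\varepsilon\le(\log d)^{-4}$, the additive term $d$ is negligible. Theorems 1 and 2 then agree up to logarithmic factors.

### 5.3 Learning with and without acyclicity

Call $\mathbf W$ **$\beta$-complete** if each pair of nodes is joined by exactly one edge, of absolute weight at least $\beta$. Complete DAGs form the dense case of Theorem 2 in Zhang et al. (2024). As in that paper, the Structural Hamming Distance (SHD) counts the off-diagonal entries whose sign in $\{-1,0,1\}$ is estimated incorrectly.

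**Theorem 3 (The value of acyclicity).** *Assume A1–A2. Every guarantee below is required to hold with probability at least $0.9$.*

*(i) For $\varepsilon\le c$, time $C\ell^qd^2/\varepsilon^2$ suffices to estimate $\mathbf W$ with entrywise $L_1$ error at most $\varepsilon d$. Time $cd^2/\varepsilon^2$ is necessary, even under A3–A4 with a known causal order.*

*(ii) Let $\delta\in(0,1]$. For $\beta$-complete DAGs satisfying A3, time $C\ell^q/(\delta^2\beta^2d)$ suffices for $\mathrm{SHD}\le\delta d^2$. Under A4 this is achieved in polynomial time.*

*(iii) Let $\beta\le c/d$. For $\beta$-complete networks satisfying A3–A4 that need not be acyclic, time $c/\beta^2$ is necessary for $\mathrm{SHD}\le d^2/16$.*

At the scale $\beta\asymp1/d$, almost all edges of such a complete DAG are recovered in time nearly linear in $d$. Without acyclicity, quadratic time is required.

## 6 Discussion

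Acyclicity allows evidence to be pooled over edges that cannot be detected separately, and Theorems 1–3 quantify the gain. Several questions remain. **(a)** We do not know whether (4) is attainable in polynomial time when A4 fails and $T<d^4$. **(b)** The logarithmic factors are not optimized, and we make no claim about numerical performance. **(c)** For fixed $\varepsilon$, we have a matching lower bound only for ordering without Dale's law. Testing might be easier in that regime. **(d)** Unrecorded nodes are not covered.

## Appendix A. Notations

We write $X\lesssim X'$ if $X\le C\ell^{q'}X'$ for an absolute constant $q'$. The abbreviation w.h.p. means with probability at least $1-C/\ell$. Put

$$\zeta=d^{3/2}/\sqrt T,\qquad dM_j=dN_j-\lambda_j\,dt,\qquad \Delta_j=u_j-p_j.$$

The norm $\|\cdot\|$ is the Euclidean or operator norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ are entrywise. By A2, $e^{-b}\le\lambda_j\le e^b$ and $\|D\|\le be^b$.

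We use Bernstein's inequality for martingales (van de Geer, 1995), also conditionally on the past. If $H$ is predictable, $\int\|H\|^2dt\le V$ and $\|H\|_{\max}\le J$, then

$$\mathrm P\Big(\Big|\sum_k\int H_k\,dM_k\Big|>C(\sqrt{Vy}+Jy)\Big)\le2e^{-y}.\tag{A.1}$$

In Lemmas B.2–B.5 we assume that $T\ge d\ell^2$, so that $\eta d\le1$, and that $\ell$ exceeds a large constant. Both follow from (4).

## Appendix B. Proofs of main results

### B.1 Preliminary lemmas on the model

Construct the process by thinning independent unit Poisson measures on $(0,\infty)\times[0,e^b]$ (Brémaud and Massoulié, 1996). An atom $(t,y)$ of the $j$th measure is an event if $y\le\lambda_j(t)$. Let $\mathscr F_t$ be the filtration of these measures.

Let $F$ be a bounded functional of the process on a bounded interval. The Poisson Clark–Ocone formula (Last and Penrose, 2011) gives

$$F-\mathrm E(F\mid\mathscr F_s)=\sum_k\int_s^\infty H_k(r)\,dM_k(r).\tag{B.1}$$

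Here $H_k(r)$ is the expected change in $F$, given $\mathscr F_{r-}$, caused by inserting an event of node $k$ at time $r$.

Let $\varphi_0=1_{[0,1]}$ and $\varphi_n=\varphi_0*\varphi_{n-1}$. Then $\varphi_n$ is supported on $[0,n+1]$, has integral $1$, and satisfies $\varphi_n(r)\le\min(1,r^n/n!)$.

**Lemma B.1 (Perturbations).** *Drive two copies of the process by the same atoms after time $s$. Let the row vector $\iota\in\{0,1\}^d$ mark the nodes whose histories up to $s$ differ. For $t>s$, let $\psi_j(t)$ be the probability that the copies of $N_j$ differ on $[t-1,t)$. Then*

$$\psi(t)\le\iota\sum_{n\ge0}\varphi_n(t-s)D^n.$$

*For $t-s\le1$, the probabilities of a difference on $(s,t)$ are bounded by $\iota(e^{(t-s)D}-I)$.*

**Proof.** We have $|\lambda_j-\lambda_j'|\le\sum_iD_{i,j}1\{x_i\ne x_i'\}$. Bounding the probability of a new difference by the expected number of differences gives

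$$\psi(t)\le\iota\,\varphi_0(t-s)+\int_{\max(s,t-1)}^t\psi(r)D\,dr.$$

Iteration proves the first claim. For the second, keep only the integral term. ∎

**Lemma B.2 (Excitation and concentration).** *(a) For $t\ge s+1$ and $v\in\mathbb R^d$,*
$$\mathrm{var}(v^\top x(t)\mid\mathscr F_s)\ge c\|v\|^2.$$

*(b) Assume A4 and let $t\ge s$. The fourth central moment of $v^\top x(t)$ given $\mathscr F_s$ is at most $C\|v\|^4$. Moreover, there is a matrix $\Sigma$ with $\bar v^\top\Sigma\bar v\ge c\|v\|^2$ for all $\bar v=(v_0,v)$, such that*

$$\big\|\mathrm E\{\bar x(t)\bar x(t)^\top\mid\mathscr F_s\}-\Sigma\big\|_{\max}\le C\kappa^{t-s},\qquad \Big\|\int_{I_0}\bar x\bar x^\top dt-\frac T3\Sigma\Big\|_{\max}\lesssim\sqrt T\ \text{ w.h.p.}$$

**Proof.** (a) Apply (B.1) to $F=v^\top x(t)$, and put $n_k=N_k([t-1,t))$. For $r\in(t-\delta,t)$ with $\delta\le1$, Lemma B.1 gives

$$\mathrm E\{H_k(r)\mid\mathscr F_s\}=v_k\,\mathrm E\{g(n_k+1)-g(n_k)\mid\mathscr F_s\}+\epsilon_k,\qquad\|\epsilon\|\le(e^{\delta\|D\|}-1)\|v\|.$$

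The coefficient of $v_k$ is at least $g(1)\mathrm P(n_k=0\mid\mathscr F_s)\ge g(1)\exp(-e^b)$. For a small constant $\delta$, it follows that $\|\mathrm E\{H(r)\mid\mathscr F_s\}\|\ge c\|v\|$. The martingale isometry and Jensen's inequality prove (a).

(b) Under A4, $\|D^n\|\le c_1\kappa^n$. For the same $F$, Lemma B.1 gives

$$\|H(r)\|\le c_1\|v\|\sum_n\kappa^n\varphi_n(t-r).$$

The sum is bounded and integrable, so (A.1) gives the fourth moment bound.

Next compare an arbitrary history at time $s$ with the empty history. By Lemma B.1, $\mathrm E\{\bar x\bar x^\top(t)\mid\mathscr F_s\}$ is entrywise within $C\kappa^{t-s}$ of $\mathrm E\{\bar x\bar x^\top(t-s)\}$. Taking expectations shows that $\mathrm E\{\bar x\bar x^\top(t)\}$ converges at rate $\kappa^t$ to a limit $\Sigma$. This proves the first displayed bound, and (a) gives the lower bound on $\Sigma$.

Finally, let $F$ be an entry of $\int_{I_0}\bar x\bar x^\top dt$. Then $\|H(r)\|\le2\sum_n\|D^n\|\le C$. Inequality (A.1) and a union bound finish the proof. ∎

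### B.2 Supporting lemmas on estimation and algorithms

**Lemma B.3 (The process $z$).** *On any epoch $I_k$, let $R_*$ be the final value of $R$. Then*

$$\int z\xi^\top dt=I-R_*,\qquad\int zz^\top dt\preceq\frac\eta2I,\qquad\|z\|\le\eta\sqrt{2d},\tag{B.2}$$

*and $\|R_*\|\le T^{-1/2}$ w.h.p. In particular, $\|\int zf\,dt\|^2\le(\eta/2)\int f^2dt$ for every scalar function $f$.*

**Proof.** By (2), $(RR^\top)'=-(2/\eta)zz^\top$. Together with $\|\xi\|^2\le2d$, this gives (B.2).

Let $\rho=(\rho_0,v)$, $t\ge s+1$ and $m=\mathrm E\{\rho^\top\xi(t)\mid\mathscr F_s\}$. Then $|\rho_0|\le|m|/\sqrt d+\|v\|$. So Lemma B.2(a) gives

$$\mathrm E[\{\rho^\top\xi(t)\}^2\mid\mathscr F_s]\ge m^2+c\|v\|^2\ge c'\|\rho\|^2.$$

Now let $\rho(t)^\top$ be a row of $R(t)$, and put $J=\int_s^{s+2}(\rho^\top\xi)^2dt$. We have $\|\rho(s+2)\|^2=\|\rho(s)\|^2-2\eta J$. On $[s,s+2]$ we also have $\|\rho(t)-\rho(s)\|\le2\eta\sqrt{dJ}$. Therefore

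$$\int_s^{s+2}\{\rho(s)^\top\xi(t)\}^2dt\le(1+4\eta d)^2J\le25J.$$

Hence $\mathrm E\|\rho(s+2)\|^2\le(1-c\eta)\mathrm E\|\rho(s)\|^2$. Iterating gives $\mathrm E\|R_*\|_F^2\le(d+1)e^{-c\ell^2}\le T^{-2}$, and Markov's inequality applies. ∎

**Lemma B.4 (Pilots).** *The bound $\sum_j\int_{I_1\cup I_2}\Delta_j^4\,dt\lesssim d$ holds w.h.p. for the defensive pilot. It also holds w.h.p. for the likelihood pilot if A4 holds or $T\ge d^4$.*

**Proof.** *Construction of the defensive pilot.* We combine defensive forecasting (Vovk et al., 2005) with Maurey's sparsification (Pisier, 1981). Fix $j$. For $0\le k\le\bar k=\lceil\frac14\log_2T\rceil$, put $\delta_k=2^{-k}$.

Let $\mathcal V_k$ be the set of averages of $\lceil\ell^2/\delta_k^2\rceil$ vectors from $\{0,\pm be_0,\dots,\pm be_d\}$, where the $e_i$ are coordinate vectors. Let $f_k$ be the odd function equal to $\min\{(y-2\delta_k)_+,\delta_k\}$ for $y\ge0$. For $v\in\mathcal V_k$, define a stake and a capital by

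$$\alpha_{k,v}(t)=\tfrac12e^{-2b}f_k\big(v^\top\bar x(t)-p_j(t)\big),$$

$$K_{k,v}(t)=\frac{1}{(\bar k+1)|\mathcal V_k|}\exp\int_0^t\big\{\log(1+\alpha_{k,v})\,dN_j-\alpha_{k,v}e^{p_j}\,dr\big\}.$$

Update $p_j$ at every multiple of $1/T$, at every event of any node, and one time unit after every event. At an update time $t$, take the smallest root $p\in[-b,b]$ of

$$\sum_{k,v}K_{k,v}(t)\,f_k\big(v^\top\bar x(t+)-p\big)=0.$$

A root exists because the sum is continuous, nonnegative at $-b$ and nonpositive at $b$. Use this value on $(t,t']$, where $t'$ is the next update time. The stakes are constant on that interval.

*Analysis of the defensive pilot.* By construction, $\sum K_{k,v}(t)\alpha_{k,v}=0$. If $t'$ is not an event of $j$, the total capital therefore grows on $(t,t']$ by a factor at most $1+C(t'-t)^2$. Otherwise it grows by a factor at most $e^{C/T}$. The logarithm of the final total is thus at most $C\{1+N_j(T)/T\}$.

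Each initial capital satisfies $\log\{1/K_{k,v}(0)\}\lesssim\delta_k^{-2}$. Using $\log(1+\alpha)\ge\alpha-\alpha^2$ and taking expectations, we obtain for every $k$ and $v$

$$\mathrm E\int_0^T\big\{\alpha_{k,v}(e^{u_j}-e^{p_j})-e^b\alpha_{k,v}^2\big\}dt\lesssim\delta_k^{-2}.\tag{B.3}$$

The integrand is always at least $-C$. Suppose that $|v^\top\bar x-u_j|\le\delta_k$. If $\alpha_{k,v}\ne0$, then $\Delta_j$ has the sign of $\alpha_{k,v}$ and $|\Delta_j|\ge\delta_k$. The integrand is then at least

$$\tfrac12e^{-b}\delta_k|\alpha_{k,v}|\ge c\,\delta_k^2\,1\{|\Delta_j|\ge4\delta_k\}.$$

Average (B.3) over a random $v\in\mathcal V_k$ whose summands are i.i.d. with mean $(w_{0,j},\dots,w_{d,j})$ and independent of the process. By Hoeffding's inequality, at each time $|v^\top\bar x-u_j|>\delta_k$ has probability at most $2e^{-\ell^2/(2b^2)}\le C/T$. Hence

$$\delta_k^4\,\mathrm E\int_0^T1\{|\Delta_j|\ge4\delta_k\}\,dt\lesssim1.$$

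Since $\Delta_j^4\le C\sum_k\delta_k^41\{|\Delta_j|\ge4\delta_k\}+C/T$, we get $\mathrm E\int\Delta_j^4\,dt\lesssim1$. Sum over $j$ and apply Markov's inequality.

*The likelihood pilot.* Let $\bar v=(v_0,v)$ be the error of $\hat w_j$, so that $\|\bar v\|_1\le2b$. Strong convexity of the exponential on $[-b,b]$ gives

$$c\int_{I_0}(\bar v^\top\bar x)^2dt\le\bar v^\top\int_{I_0}\bar x\,dM_j+1.\tag{B.4}$$

By (A.1), $\max_j\|\int_{I_0}\bar x\,dM_j\|_{\max}\lesssim\sqrt T$ w.h.p.

Assume A4. Then (B.4) and Lemma B.2(b) give $c\|v\|^2\le\bar v^\top\Sigma\bar v\lesssim T^{-1/2}$ w.h.p., simultaneously for all $j$. For $t>T/3$, the squared conditional mean of $\Delta_j(t)$ given $\mathscr F_{T/3}$ is at most $\bar v^\top\Sigma\bar v+C\kappa^{t-T/3}$. Adding the central fourth moment gives

$$\mathrm E\{\Delta_j(t)^4\mid\mathscr F_{T/3}\}\lesssim T^{-1}+\kappa^{2(t-T/3)}.$$

Integrate, sum over $j$, and apply Markov's inequality.

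Assume instead that $T\ge d^4$. Write $\bar v^\top\bar x=\theta^\top\xi$. On $I_0$, Lemma B.3 gives $(I-R_*)\theta=\int z\,\xi^\top\theta\,dt$. Together with (B.4), this shows that w.h.p.

$$\|\theta\|^2\le2\eta\int_{I_0}(\theta^\top\xi)^2dt\lesssim\frac{\|\theta\|\sqrt{dT}+1}{T}.$$

Thus $\|\theta\|^2\lesssim d/T$. It follows that $\Delta_j^2\lesssim d^2/T$, and so $\int\Delta_j^4\,dt\lesssim d^4/T\le1$. ∎

**Lemma B.5 (Aggregate strengths).** *Use a pilot covered by Lemma B.4. Then w.h.p. $\|Y^{(1)}-\mathbf W\|_1\lesssim d^2/\sqrt T$, and there is a nonnegative matrix $A$, vanishing wherever $\mathbf W$ does, such that*

$$\|\hat A-A\|_\square\lesssim\zeta,\qquad|w_{i,j}|\le4A_{i,j}+\sqrt{\tau A_{i,j}}.\tag{B.5}$$

*For the Dale version under A3, one may take $A=|\mathbf W|$, and the rows given a wrong sign have total absolute weight $\lesssim\zeta$.*

**Proof.** Write $u_j=\xi^\top\theta_j$, where $\|\theta_j\|\le b$. By (3) and (B.2), $Y^{(k)}=\mathbf W+Z^{(k)}+B^{(k)}$, where

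$$Z^{(k)}_{i,j}=\int_{I_k}z_ie^{-p_j}dM_j,\qquad B^{(k)}_{i,j}=\int_{I_k}z_i(e^{\Delta_j}-1-\Delta_j)\,dt-(R_*\theta_j)_i.$$

Lemmas B.3 and B.4 give $\|B^{(k)}\|_F^2\lesssim d/T$ w.h.p. Hence $\|B^{(k)}\|_\square\le\|B^{(k)}\|_1\lesssim\zeta$.

Let $\Gamma\in[-1,1]^{d\times d}$ be measurable at the start of $I_k$. For sign vectors $f,f'$, (B.2) shows that $f^\top(\Gamma\circ Z^{(k)})f'$ satisfies (A.1) with $V=C\eta d^2$ and $J=C\eta d$. Take $y=3d\ell$ and a union bound over $f,f'$. Since $\eta d\le1$,

$$\|\Gamma\circ Z^{(k)}\|_\square\lesssim\zeta\quad\text{w.h.p.}\tag{B.6}$$

Similarly, $\|Z^{(1)}\|_{\max}\le C\ell\sqrt\eta\le\tau/8$ w.h.p. This proves the bound on $\|Y^{(1)}-\mathbf W\|_1$. Taking $\Gamma=S$ and $k=2$ in (B.6) gives $\|\hat A-S\circ\mathbf W\|_\square\lesssim\zeta$.

For the general version, fix an entry and omit its indices. Write $Z=Z^{(1)}$ and $B=B^{(1)}$.

- If $|w|\le\tau/2$, set $A=w^2/\tau$. Since $|w+Z|\le\tau$ and clipping is 1-Lipschitz, $|Sw-A-(w/\tau)Z|\le|B|/2$.
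- If $|w|>\tau/2$ and $|B|\le|w|/4$, then $Y^{(1)}$ has the sign of $w$ and modulus above $\tau/4$. Set $A=Sw$, which is at least $|w|/4$.
- Otherwise set $A=|w|$. Then $|Sw-A|\le2|w|\le8|B|$.

Apply (B.6) with $k=1$ and the deterministic matrix $\Gamma_{i,j}=(w_{i,j}/\tau)1\{|w_{i,j}|\le\tau/2\}$. This proves (B.5).

For the Dale version, a row $i$ with the wrong sign satisfies $\sum_j|w_{i,j}|\le|\sum_j(Z^{(1)}+B^{(1)})_{i,j}|$. These rows therefore have total weight at most $\|Z^{(1)}+B^{(1)}\|_\square\lesssim\zeta$. In all other rows, $S\circ\mathbf W=|\mathbf W|$. ∎

**Lemma B.6.** *For every $E$ and $\pi$, $|\mathrm{Back}_\pi(E)|\le\lceil\log_2d\rceil\,\|E\|_\square$.*

**Proof.** Group the backward pairs by the first binary digit at which $\pi(i)-1$ and $\pi(j)-1$ differ. Each group is a union of rectangles $U_k\times U'_k$, where the $U_k$ are disjoint and so are the $U'_k$. With independent uniform signs $\sigma_k$, the sum of $E$ over the group equals

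$$\mathrm E\Big[\Big(\sum_k\sigma_k1_{U_k}\Big)^\top E\Big(\sum_k\sigma_k1_{U'_k}\Big)\Big].$$

Both vectors lie in $[-1,1]^d$, so this has modulus at most $\|E\|_\square$. ∎

The next lemma transfers lower bounds from a Gaussian matrix model. Its last step is in the spirit of adaptive Gaussian composition in differential privacy (Smith and Thakurta, 2022).

Let $\mu$ be the mean of $g$ under the Poisson(1) law. Let $\mathcal W_0$ consist of the zero-diagonal matrices whose Frobenius norm and absolute row and column sums are at most a small constant $c_*\le1$. Give them the baselines $w_{0,j}=-\mu\sum_iw_{i,j}$. For small $c_*$, they satisfy A2 and A4.

**Lemma B.7 (Gaussian simulation).** *For some $\Lambda\le C\ell^3(T+d)$, let $X$ have independent off-diagonal entries $X_{i,j}\sim\mathcal N(w_{i,j},1/\Lambda)$. There is a randomized map, not depending on $\mathbf W$, that turns $X$ into a process within total variation $0.01$ of (1), for every $\mathbf W\in\mathcal W_0$.*

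**Proof.** Put $y=x-\mu\mathbf 1$. Let $y^{(j)}$ and $w_j$ be $y$ and the $j$th column of $\mathbf W$, each with coordinate $j$ deleted. Then $u_j=w_j^\top y^{(j)}\in[-1,1]$.

Generate the process by giving each node Poisson candidate times of rate $e^2$, and accepting each with probability $e^{u_j-2}$. Let $\mathrm P_{\mathbf W}$ be the joint law of the candidates and decisions. Define

$$V=\int_0^Tyy^\top dt,\qquad V_j=\sum_{\text{candidates }t\text{ of }j}y^{(j)}(t)y^{(j)}(t)^\top.$$

*Step 1: bounding $V_j$.* Let $\nu$ be a deterministic measure on $(0,T]$ with mass at most $1$ on each block $(n,n+1]$. Under $\mathrm P_0$, for $t\ge1$, the coordinates of $y(t)$ are independent, centered and of range at most $1$. Hoeffding's lemma gives $\mathrm E_0e^{(v^\top y(t))^2}\le\sqrt2$ for unit vectors $v$.

Blocks of equal parity are independent, and the first block contributes at most $d$ to $\int(v^\top y)^2d\nu$. The Jensen and Cauchy–Schwarz inequalities, together with a $1/4$-net of the sphere, give

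$$\mathrm E_0\exp\Big(\tfrac14\Big\|\int yy^\top d\nu\Big\|\Big)\le9^de^{d/2}2^{T/4}.\tag{B.7}$$

Summing the divergences of the acceptance decisions gives

$$\mathrm{KL}:=\mathrm{KL}(\mathrm P_{\mathbf W}\|\mathrm P_0)\le C\sum_j\mathrm E_{\mathbf W}\int u_j^2\,dt\le Cc_*^2\,\mathrm E_{\mathbf W}\|V\|.$$

Apply the entropy inequality $\mathrm E_{\mathbf W}F\le\mathrm{KL}+\log\mathrm E_0e^F$ with $F=\|V\|/4$. For small $c_*$, it shows that $\mathrm E_{\mathbf W}\|V\|$ and $\mathrm{KL}$ are at most $C(T+d)$.

Let $\Omega$ be the event that each node has at most $n_0=C\ell$ candidates in every block. Its probability is at least $0.999$. Under $\mathrm P_0$, the candidates of $j$ are independent of $y^{(j)}$. So (B.7) applies to $V_j/n_0$, conditionally on these candidates, whenever they obey the bound $n_0$.

Use the entropy inequality with $F=1_\Omega\max_j\|V_j\|/(4n_0)$, followed by Markov's inequality. With $\mathrm P_{\mathbf W}$-probability at least $0.998$,

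$$\max_j\|V_j\|\le\Lambda_0:=C\ell(T+d).$$

*Step 2: noisy thinning.* Let $\omega=1/(C\ell)$. At each candidate of $j$, draw $U\sim\mathcal N(w_j^\top y^{(j)},\omega^2)$, and accept with probability $\min\{1,e^{U-\omega^2/2-2}\}$.

Without the minimum, the mean acceptance probability is exactly $e^{u_j-2}$. The minimum changes it by at most $\mathrm P\{\mathcal N(0,1)>\omega^{-1}-\omega\}$. There are $e^2dT$ candidates on average, so the noisy and exact schemes can be coupled to agree with probability at least $0.999$.

Stop the noisy scheme before any draw that would make some running $\|V_j\|$ exceed $\Lambda_0$. By Step 1, its output is within total variation $0.01$ of (1).

*Step 3: sufficiency.* Put $\Lambda=\Lambda_0/\omega^2$. After the noisy scheme ends, draw for each $j$ an additional vector from

$$\mathcal N\big((\Lambda I-V_j/\omega^2)^{1/2}w_j,\ I\big),$$

where $V_j$ now sums over the draws actually made. This extended experiment is defined for every zero-diagonal $\mathbf W$. Only its Gaussian draws depend on $\mathbf W$, so its likelihood ratio against $\mathbf W=0$ is

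$$\exp\{\langle\mathbf W,\Psi\rangle-\Lambda\|\mathbf W\|_F^2/2\}$$

for an off-diagonal array $\Psi$ of statistics. This ratio has null mean $1$ for all $\mathbf W$. Hence $\Psi\sim\mathcal N(0,\Lambda I)$ under the null, and $\Psi/\Lambda$ has the law of $X$ under $\mathbf W$.

By the factorization theorem, $\Psi$ is sufficient. The required map samples the experiment conditionally on $\Psi=\Lambda X$. ∎

The last lemma is the information-percolation comparison of Polyanskiy and Wu (2020); see also Abbe and Boix-Adserà (2020). We include a proof.

**Lemma B.8.** *Let $\vartheta$ and finitely many bits $B_e$ have any joint law. Given these variables, let the $X_e$ be independent with densities $f_{B_e}$, where $\int(\sqrt{f_1}-\sqrt{f_0})^2\le\chi\le1$. Then the mutual information $I(\vartheta;X)$ is at most that obtained by revealing each $B_e$ independently with probability $\chi$.*

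**Proof.** Let $\phi(p)=I(B_e;X_e)$ when $\mathrm P(B_e=1)=p$, and let $\mathrm{ent}(p)$ be the binary entropy. By Cauchy–Schwarz,

$$-\phi''(p)=\int\frac{(f_1-f_0)^2}{pf_1+(1-p)f_0}\le\frac{\chi}{p(1-p)}.$$

So $\chi\,\mathrm{ent}-\phi$ is concave. With $p_\vartheta=\mathrm P(B_e=1\mid\vartheta)$, Jensen's inequality gives

$$I(\vartheta;X_e)=\phi(p)-\mathrm E\phi(p_\vartheta)\le\chi I(\vartheta;B_e).$$

The same holds conditionally on all other observations. By the chain rule, replacing the $X_e$ one at a time by randomly revealed bits never decreases the information. ∎

### B.3 Proofs of the main theorems

**Proof of Theorem 1.** Work on the event of Lemma B.5, which has probability at least $0.9$ when the constant in (4) is large. The matrix $A$ is feasible in step 2, so

$$\|Q-A\|_\square\le3\|\hat A-A\|_\square+1/T\lesssim\zeta.$$

By Lemma B.6, $\gamma:=\max_\pi|\mathrm{Back}_\pi(Q-A)|\lesssim\zeta$. The approximation factor in step 3 is at most $C\ell^2$. Condition (4) ensures $C\ell^2\gamma\le h$, because

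$$\frac{\zeta}{\varepsilon d}=\Big(\frac{d}{\varepsilon^2T}\Big)^{1/2},\qquad\frac{\zeta\tau}{\varepsilon^2}=\frac{\ell^3d^{3/2}}{\varepsilon^2T}.$$

Only the first ratio matters in the Dale version.

If $\mathbf W$ is a DAG, then $\mathrm{fas}(A)=0$, and so $\mathrm{fas}(Q)\le\gamma$. Thus $\mathrm{Back}_{\hat\pi}(Q)\le C\ell^2\gamma\le h$, which proves (i).

If an order is returned, then $\mathrm{Back}_{\hat\pi}(A)\le h+\gamma\le2h$. This proves (ii) in the Dale version. In the general version, (B.5) and Cauchy–Schwarz give

$$\mathrm{Back}_{\hat\pi}(|\mathbf W|)\le8h+d\sqrt{2\tau h}\le\varepsilon d.\qquad∎$$

**Proof of Theorem 2.** We use priors on $\mathcal W_0$. By Lemma B.7, it suffices to exclude procedures based on $X$ whose error probabilities are at most $0.11$.

Every edge has weight $\beta$ if $a=1$, and weight $\pm\beta$ with an independent uniform sign if $a=3/2$. Given the graph, the entries of $X$ are independent. The squared Hellinger distance between the laws of a present and an absent entry is at most their $\chi^2$-divergence, which is

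$$\chi=e^{\beta^2\Lambda}-1\quad(a=1),\qquad\chi=\cosh(\beta^2\Lambda)-1\quad(a=3/2).$$

In both cases, for any $n\ge1$,

$$\beta^2\Lambda\le c\,n^{a-2}\quad\Longrightarrow\quad4n\chi\le0.01.\tag{B.8}$$

(i) Give the nodes independent uniform labels $\sigma_i\in\{\pm1\}$. Include $i\to j$ when $\sigma_i=1$ and $\sigma_j=-1$. Take $\beta=100\varepsilon/d$, so that $\mathbf W\in\mathcal W_0$ when $\varepsilon\le c$.

Suppose that $4d\chi\le0.01$. Fix a pair $\{i,j\}$, and condition on the other labels and on $\sigma_i\ne\sigma_j$. The two remaining possibilities orient the pair oppositely and change the laws of at most $4d$ entries. Their total variation distance is at most $\sqrt{4d\chi}\le0.1$. Any estimated order therefore puts this edge backward with conditional probability at least $0.45$.

The expected number of backward edges is thus at least $0.225\binom d2\ge0.056d^2$. That number never exceeds $d^2/4$, so it exceeds $d^2/100$ with probability at least $0.18$. In that case the order is not $\varepsilon$-causal, contradicting the error bound $0.11$. By (B.8), $\Lambda\ge cd^a/\varepsilon^2$, which proves (i).

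(ii) Let $L=\lceil\log_2d\rceil+10$ and $m=\lfloor d/L\rfloor$. Form $L$ known layers of $m$ nodes, leaving any other nodes isolated. Draw independent uniform signs $\sigma_i$ and $\vartheta$, and include two kinds of edges.

- From each layer $k<L$ to layer $k+1$, include $i\to j$ when $\sigma_i=\sigma_j$.
- From layer $L$ to layer $1$, include $i\to j$ when $\sigma_i=1$ and $\sigma_j=\vartheta$.

Take $\beta=10\varepsilon d/m^2$. Then $\|\mathbf W\|_F^2\le400\varepsilon^2L^3$, and all absolute row and column sums are at most $20\varepsilon L$. Hence $\mathbf W\in\mathcal W_0$.

If $\vartheta=-1$, the graph is acyclic: list the positive nodes by layer, and then the negative nodes by layer.

Suppose that $\vartheta=1$. For $d\ge d_0$, with probability at least $0.99$ every layer has at least $m/3$ positive nodes. Choosing a uniform positive node in each layer then gives a cycle that uses any given edge with probability at most $9/m^2$. Every order has a backward edge on this cycle, so every order has at least $m^2/9$ backward edges. Thus $\mathrm{fas}(|\mathbf W|)\ge\beta m^2/9>\varepsilon d$.

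A valid test would therefore decide $\vartheta$ with error probabilities summing to at most $0.23$.

Suppose that $4m\chi\le1$, and apply Lemma B.8 to the edge indicators. In addition, reveal all indicators from layer $L$ to layer $1$. Consider the undirected graph formed by the revealed pairs between layers $k$ and $k+1$, for $k<L$. Counting self-avoiding paths, it connects layer $1$ to layer $L$ with probability at most

$$m(2m\chi)^{L-1}\le2^{-9}.$$

If it does not connect them, flip $\vartheta$ and all labels in the components that meet layer $1$. This preserves the prior and every revealed indicator, so $\vartheta$ remains uniform. Consequently $I(\vartheta;X)\le2^{-9}$.

By Pinsker's inequality, the two conditional laws of $X$ are within total variation $\sqrt{2I(\vartheta;X)}\le1/16$. The error probabilities then sum to at least $15/16$, a contradiction. So $4m\chi>1$, and (B.8) gives

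$$\Lambda\ge\frac{c\,m^{a+2}}{\varepsilon^2d^2}\ge\frac{c'd^a}{\varepsilon^2L^{a+2}}.$$

Since $\Lambda\le C\ell^3(T+d)$ and $L\le C\ell$, this proves (ii). ∎

**Proof of Theorem 3.** The upper bound in (i) is part of Lemma B.5.

For (ii), A2 implies $\beta d\le4b$. Run the Dale version with $\varepsilon=\delta\beta d/(4+4b)\le1$, for which the stated time gives (4). Orient every pair according to $\hat\pi$, and take the signs from $S$. By Theorem 1, at most $\varepsilon d/\beta$ true edges point backward, and each contributes $2$ to the SHD. By Lemma B.5 and (4), at most $\varepsilon d/\beta$ edges lie in rows with a wrong sign. Hence $\mathrm{SHD}\le3\varepsilon d/\beta\le\delta d^2$.

For the two lower bounds, take zero baselines and attach an independent uniform bit to each pair $i<j$. In (i), the bit decides whether $w_{i,j}$ equals $0$ or $\beta=40\varepsilon/d$, and all other weights vanish. In (iii), it decides the direction of an edge of weight $\beta$. Conditions A2–A4 hold because $\beta d$ is small.

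Changing one bit changes at most two log-intensities, each by at most $\beta$. The two laws therefore have divergence

$$\mathrm E\sum_j\int_0^T\Big(\lambda_j\log\frac{\lambda_j}{\lambda_j'}-\lambda_j+\lambda_j'\Big)dt\le C\beta^2T.$$

If $T\le c/\beta^2$, any decoder gets each bit wrong with probability at least $0.45$. With probability at least $(0.45-0.25)/0.75>0.1$, it then gets more than $\frac14\binom d2\ge d^2/16$ bits wrong.

Decode each bit from the estimate by choosing the nearer alternative. In (i), each wrong bit costs at least $\beta/2$ in $L_1$ error, for a total above $\varepsilon d$. In (iii), each costs at least $1$ in SHD. ∎

## References

E. Abbe and E. Boix-Adserà. An information-percolation bound for spin synchronization on general graphs. *Annals of Applied Probability*, 2020.

N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM Journal on Computing*, 2006.

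M. Bender and D. Ron. Testing properties of directed graphs: acyclicity and connectivity. *Random Structures & Algorithms*, 2002.

P. Brémaud and L. Massoulié. Stability of nonlinear Hawkes processes. *Annals of Probability*, 1996.

S. Chen, A. Shojaie, E. Shea-Brown, and D. Witten. The multivariate Hawkes process in high dimensions: beyond mutual excitation. arXiv:1707.04928, 2017.

A. Czumaj, P. Peng, and Y. Wang. Near-linear lower bounds for testing directed acyclicity. arXiv:2611.04901, 2026.

S. Delattre and N. Fournier. Statistical inference versus mean field limit for Hawkes processes. *Electronic Journal of Statistics*, 2016.

Y. Deshpande, L. Mackey, V. Syrgkanis, and M. Taddy. Accurate inference for adaptive linear models. *ICML*, 2018.

G. Even, J. Naor, B. Schieber, and M. Sudan. Approximating minimum feedback sets and multicuts in directed graphs. *Algorithmica*, 1998.

O. Guédon and R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. *Probability Theory and Related Fields*, 2016.

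N. R. Hansen, P. Reynaud-Bouret, and V. Rivoirard. Lasso and probabilistic inequalities for multivariate point processes. *Bernoulli*, 2015.

D. Kunisky, D. Spielman, A. Wein, and X. Yu. Statistical inference of a ranked community in a directed graph. arXiv:2411.19885, 2024.

G. Last and M. Penrose. Martingale representation for Poisson processes with applications to minimal variance hedging. *Stochastic Processes and their Applications*, 2011.

J. Linkerhägner, M. Bortolasi, L. Baldassari, M. de Hoop, and I. Dokmanić. On minimal observation time for recovering latent Hawkes networks. arXiv:2605.08400, 2026.

K. Makarychev, Y. Makarychev, and A. Vijayaraghavan. Sorting noisy data with partial information. *ITCS*, 2013.

E. Mossel and A. Sridhar. Detecting mutual excitations in non-stationary Hawkes processes. arXiv:2601.11717, 2026.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

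Y. Polyanskiy and Y. Wu. Application of the information-percolation method to reconstruction problems on graphs. *Mathematical Statistics and Learning*, 2020.

P. Rolland et al. Score matching enables causal discovery of nonlinear additive noise models. *ICML*, 2022.

A. Smith and A. Thakurta. Fully adaptive composition for Gaussian differential privacy. arXiv preprint, 2022.

S. van de Geer. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Annals of Statistics*, 1995.

V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. *AISTATS*, 2005.

C. Zhang, M. Gao, and S. Jia. DAG-informed structure learning from multi-dimensional point processes. *Journal of Machine Learning Research*, 25:1–56, 2024.

X. Zheng, B. Aragam, P. Ravikumar, and E. Xing. DAGs with NO TEARS: continuous optimization for structure learning. *NeurIPS*, 2018.
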